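\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Part}{\mathcal P}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\MIC}{\widehat M_{\mathrm{IC}}}
\newcommand{\fr}{\operatorname{fr}}

\title{\bf Counting on It: Instance-Wise Computational Limits\\ for Bernoulli Probabilities of Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a polynomial-time algorithm can estimate a \emph{given} matrix of comparison probabilities when it knows the matrix up to a relabeling of the $n$ items. We prove three results, with lower bounds conditional on partite planted clique conjectures. First, we give one average-case reduction that applies to every matrix satisfying two deterministic inequalities, whatever its rank or shape. Under strong stochastic transitivity, it shows that if the items form $n^{o(1)}$ groups that win counts cannot split, then after the signal is attenuated by $n^{-\epsilon}$, no efficient estimator improves on the group averages, even by a constant factor. Second, an estimator based on iterated counting matches this bound at every instance on which it finds $n^{o(1)}$ groups. Third, we determine the risk of the best polynomial-time oracle for every profile of $n^{o(1)}$ indifference sets. Unlike the statistical oracle risk, it is not determined by the largest set, and a single estimator attains it, up to $n^{o(1)}$, on all these profiles.
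\end{abstract}

\section{Introduction}

Strong stochastic transitivity (SST) is a standard nonparametric model for pairwise comparisons~\cite{Cha,SBGW}. With one comparison per pair, its minimax risk in squared Frobenius norm is $n$, up to logarithmic factors. Individual matrices can be much easier. Shah, Balakrishnan and Wainwright~\cite{SBW} showed that the risk falls to about $n-k_{\max}$ when $k_{\max}$ items are tied. They also showed, assuming that planted clique is hard, that every efficient estimator misses this benchmark by a factor of about $\sqrt n$ on one family of matrices, which has two exceptional sets of about $\sqrt n$ items. Pananjady and Samworth~\cite{PS} extended this theory to tensors using hypergraph planted clique.

The purpose of studying adaptivity is to understand the instance at hand. These computational lower bounds, however, concern only an instance designed to resemble a clique. They do not say which matrices are hard, how much of a given matrix is out of reach, or which algorithm finds the rest. Algorithms for the SST model have improved considerably~\cite{CM,MPW,LM,PCV,GCV}, and there are lower bounds against low-degree polynomials for related ranking problems~\cite{CV}. We are not aware of an instance-wise bound against all polynomial-time estimators.

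There are two obstacles. First, known reductions produce signals of a prescribed shape; the universality results of~\cite{BBH2} concern the noise distribution. Second, they are not tight even for a $k\times k$ block of height $\lambda$ when $k\gg\sqrt n$. Chen and Xu~\cite{CX} conjectured that locating such a block is hard for $\lambda\ll\sqrt n/k$, and Schramm and Wein~\cite{SW} proved this for low-degree polynomials. Reductions reach $\lambda\ll(\sqrt n/k)^2$ from planted clique~\cite{MW,BBH1}, and $\lambda\ll(\sqrt n/k)^{3/2}$ from its partite version, by a result of Bresler and Jiang~\cite{BJ}. The conjectured boundary has been reached for models with dependent noise~\cite{CLR} or an adversary~\cite{BB}.

We overcome both obstacles. Our contributions are as follows.
\begin{itemize}
\item We prove a computational lower bound for every matrix that has a \emph{stable partition} into $n^{o(1)}$ blocks. Its leading constant is sharp, and it holds even when the estimator knows the matrix and the partition.
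\item For SST matrices, stability says exactly that expected win counts do not split any block. We deduce that iterated counting is instance-wise optimal among efficient estimators, up to $n^{\epsilon}$ in signal strength, whenever it finds $n^{o(1)}$ blocks.
\item For indifference sets of sizes $k_1\ge\dots\ge k_s$ with $s=n^{o(1)}$, we show that the polynomial-time oracle risk is, up to $n^{o(1)}$,
\[
(n-k_1)+\max_{2\le i<j\le s}k_j\min\{k_i,\;n/k_i\}.
\]
\end{itemize}

Section~\ref{SecSetting} sets up the problem and Section~\ref{SecMain} states the results. The proofs are in Section~\ref{SecProofs}, and Section~\ref{SecConc} describes what remains open.

\section{Background and problem setting}\label{SecSetting}

\subsection{Comparisons and indifference sets}

A \emph{comparison matrix} is a matrix $M\in[0,1]^{n\times n}$ with $M+M^T=11^T$. We often use the skew-symmetric matrix $D=2M-11^T$ instead. A \emph{tournament} drawn from $M$ is a skew-symmetric matrix $Y$ whose entries $Y_{uv}$, $u<v$, are independent signs with means $D_{uv}$. The matrix $M$ is SST if its rows are totally ordered under entrywise comparison. For a permutation $\sigma$, put $\sigma(M)_{ab}=M_{\sigma(a)\sigma(b)}$. For $\gamma\in(0,1]$, the \emph{attenuation} of $M$ is
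\[
M_\gamma=\gamma M+\tfrac{1-\gamma}{2}\,11^T .
\]

An \emph{indifference set} is a set of items with identical rows. For $s\ge2$ and a profile $\mathbf k=(k_1\ge\dots\ge k_s)$, let $\mathbb C(s,\mathbf k)$ be the class of SST matrices whose items can be partitioned into indifference sets of these sizes. The minimax risk over this class satisfies~\cite[Proposition 1]{SBW}
\begin{equation}\label{EqOracle}
c(n-k_1)\le\inf_{\widehat M}\sup_{M\in\mathbb C(s,\mathbf k)}\Exs\fro{\widehat M-M}^2\le c'(n-k_1+1)(\log n)^2 .
\end{equation}

\subsection{Stable partitions}

Let $\Part$ be a partition of $[n]$ into \emph{blocks}. Write $M_\Part$ for the matrix obtained by averaging $M$ over each product $P\times Q$ of blocks. Write $D^\circ_{PQ}$ for the submatrix $D_{PQ}$ after centering its rows and then its columns. We call $\Part$ \emph{$\theta$-stable} if, for all blocks $P,Q$,
\begin{subequations}
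\begin{align}
\sum_{v\in Q}|D_{uv}-D_{u'v}|&\le\theta\sqrt{|Q|}\qquad\text{for all }u,u'\in P,\label{EqS1}\\
\fro{D^\circ_{PQ}}^2&\le4\theta^2\sqrt{|P|\,|Q|}.\label{EqS2}
\end{align}
\end{subequations}
For SST matrices, this is a condition on expected win counts alone.

\begin{lemma}\label{LemSST}
If $M$ is SST, then $\Part$ is $\theta$-stable if and only if
$|\sum_{v\in Q}(D_{uv}-D_{u'v})|\le\theta\sqrt{|Q|}$ for all blocks $P,Q$ and all $u,u'\in P$.
\end{lemma}

\subsection{The hardness assumption}

We use the partite planted clique conjectures of Brennan and Bresler~\cite{BB}, in their weaker form with polynomial slack. Take $h$ parts of $q$ vertices each, and give every set of $d$ vertices an independent fair sign. This is the null hypothesis. Under the alternative, one vertex is chosen uniformly from each part, and every $d$-set of chosen vertices receives the sign $+1$.

\medskip\noindent\textbf{Conjecture $\PC_d$.} \emph{Fix $\delta>0$. If $h\le q^{1-\delta}$ and $q\to\infty$, then the two error probabilities of any polynomial-time test sum to at least $1-o(1)$.}\medskip

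The graph case $\PC_2$ is the assumption used in~\cite{BJ}. Throughout, a polynomial-time procedure is a sequence of randomized algorithms with polynomial advice. In particular, an estimator may be tailored to a given sequence of matrices. As usual, real arithmetic is carried out to polynomially many bits.

\section{Main results}\label{SecMain}

All matrices, partitions and profiles below may depend on $n$.

\subsection{A lower bound at every stable instance}

\begin{theorem}\label{ThmLower}
Assume $\PC_d$ for every $d\ge2$. Fix $\epsilon>0$ and put $\gamma=n^{-\epsilon}$. Let $M$ be any comparison matrix with a $\theta$-stable partition $\Part$ into $B$ blocks, where $\theta,B\le n^{o(1)}$. Let $\sigma$ be uniform among the permutations preserving each block, and draw a tournament from $\sigma(M_\gamma)$. Then every polynomial-time estimator satisfies
\begin{equation}\label{EqLower}
\fro{\widehat M-\sigma(M_\gamma)}^2\ge(1-o(1))\,\gamma^2\fro{M-M_\Part}^2-o(1)
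\end{equation}
with probability $1-o(1)$. If every block has size $n^{1-o(1)}$, then $\PC_2$ suffices.
\end{theorem}

The estimator that ignores the data and returns $(M_\Part)_\gamma$ has loss exactly $\gamma^2\fro{M-M_\Part}^2$, so the leading constant is sharp. The bound also holds when $\sigma$ is uniform over all permutations, since we can relabel the tournament at random before applying an estimator and then undo the relabeling. Taking a single block in Lemma~\ref{LemSST} gives the following consequence.

\begin{corollary}
Assume $\PC_2$, and let $\gamma=n^{-\epsilon}$. Let $M$ be any SST matrix whose row sums differ by at most $n^{1/2+o(1)}$. At a uniformly random relabeling of $M_\gamma$, every polynomial-time estimator has loss at least $(1-o(1))\fro{M_\gamma-\frac1211^T}^2-o(1)$, with probability $1-o(1)$.
\end{corollary}

Theorem~\ref{ThmLower} requires neither transitivity nor low rank. For example, any matrix $A\in[-1,1]^{n_1\times n_2}$ can serve as the off-diagonal block of $D$. The resulting two-block partition is $2$-stable provided that the rows of $A$ have $\ell_1$ norm at most $\sqrt{n_2}$, its columns have $\ell_1$ norm at most $\sqrt{n_1}$, and $\fro A^2\le\sqrt{n_1n_2}$. The special case of a single constant block gives the exponent conjectured by Chen and Xu, for dense Bernoulli matrices.

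\subsection{Instance-wise optimality of iterated counting}

The \emph{iterated counting} (IC) estimator has one parameter, a budget $B\le n$. Put $\tau=6\sqrt{\log n}$, and start from the partition with a single block.

\smallskip\noindent\underline{Step 1 (Count):} For each item $u$ and block $Q$, compute $N_u(Q)=\sum_{v\in Q}Y_{uv}$.

\noindent\underline{Step 2 (Split):} Look for blocks $P,Q$ such that the counts $\{N_u(Q):u\in P\}$ span an interval longer than $24B\tau\sqrt{|Q|}$. If there are none, go to Step 3. Otherwise, split $P$ at a point of the middle third of this interval that is farthest from these counts. Abstain if there are now more than $B$ blocks, and return to Step 1 if not.

\noindent\underline{Step 3 (Average):} Output the block averages $\MIC$ of $(Y+11^T)/2$.

\smallskip On abstention, the output is $\frac1211^T$. This procedure is a noisy form of color refinement. Counts against blocks of items were used for permutation-based models in~\cite{MPW,LM}, and block averages were used for adaptation in~\cite{PS}.

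Let $\mathcal E_B(M)$ be the largest value of $\fro{M-M_\Part}^2$ over all $26B\tau$-stable partitions with at most $B$ blocks, or zero if there are none.

\begin{theorem}\label{ThmIC}
Let $M$ be SST. Each of the following statements holds with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(a)] Suppose that each execution of Step 1 or Step 3 uses a fresh tournament, so that at most $B+1$ are used. Then IC either abstains or satisfies
\begin{equation}\label{EqIC}
\fro{\MIC-M}^2\le\mathcal E_B(M)+9B^2\log n .
\end{equation}
\item[(b)] Suppose that $M\in\mathbb C(s,\mathbf k)$ with $s\le B$, and that a single tournament is used throughout. Then IC does not abstain, and~\eqref{EqIC} holds.
\end{enumerate}
\end{theorem}

Applying Theorem~\ref{ThmLower} to a partition that attains $\mathcal E_B(M)$, we obtain a comparison with every efficient competitor.

\begin{corollary}
Assume $\PC_d$ for every $d$. Let $B=n^{o(1)}$ and $\gamma=n^{-\epsilon}$. Let $M$ be any SST matrix, and let $\widetilde M$ be any polynomial-time estimator, applied to a tournament from a uniformly random relabeling $\sigma(M_\gamma)$. In either setting of Theorem~\ref{ThmIC}, with probability $1-o(1)$, either IC abstains or
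\[
\fro{\MIC-M}^2\le(1+o(1))\,\gamma^{-2}\fro{\widetilde M-\sigma(M_\gamma)}^2+n^{2\epsilon}.
\]
\end{corollary}

The factor $\gamma^{-2}$ puts the two losses on the same scale. The competitor faces a slightly weaker signal, but it may know $M$ up to relabeling. Whether the guarantee applies can be read off from the data, since IC reports when it abstains.

\subsection{Risk of the polynomial-time oracle}

We now return to the benchmark~\eqref{EqOracle} and require the oracle to be efficient. With an empty maximum equal to zero, define
\[
\Psi(\mathbf k)=(n-k_1)+\max_{2\le i<j\le s}k_j\min\{k_i,\;n/k_i\}.
\]

\begin{theorem}\label{ThmProfile}
\begin{enumerate}
\item[(a)] For every profile with $2\le s\le B$, the IC estimator based on one tournament satisfies
\[
\sup_{M\in\mathbb C(s,\mathbf k)}\Exs\fro{\MIC-M}^2\le cB^5\,\Psi(\mathbf k)\log n .
\]
\item[(b)] Assume $\PC_2$. For every sequence of profiles, every $\epsilon>0$ and every polynomial-time estimator, we have for all large $n$ that
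\[
\sup_{M\in\mathbb C(s,\mathbf k)}\Exs\fro{\widehat M-M}^2\ge n^{-\epsilon}\,\Psi(\mathbf k).
\]
\end{enumerate}
\end{theorem}

For $s=n^{o(1)}$, the best $(s,\mathbf k)$-adaptivity index of~\cite{SBW} achievable in polynomial time is therefore $\Psi(\mathbf k)/(n-k_1)$, up to $n^{o(1)}$. The profile $k_2=k_3=\sqrt n$ gives the value $\sqrt n$ found there. Other profiles show that the smaller sets matter. If $s=3$ and $k_2=n^{3/4}$, then the statistical risk is about $n^{3/4}$ for every $k_3$. The polynomial-time risk is also about $n^{3/4}$ for $k_3\le\sqrt n$, but it rises to about $n$ at $k_3=n^{3/4}$.

Since IC is not told the profile, knowing it gains an efficient estimator at most a factor $n^{o(1)}$ in this range. The gap found in~\cite{SBW} is already paid by an efficient oracle.

\section{Proofs}\label{SecProofs}

We assume that $n$ is large and write $L=\log n$. The letter $c$ denotes positive universal constants, and $\ip AB=\operatorname{trace}(A^TB)$. We use two published results.
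\begin{itemize}
\item \emph{Matrix Chernoff bound}~\cite{Tropp}. If $A_i$ are independent positive semidefinite matrices of dimension at most $n^2$ with $\op{A_i}\le b$, then with probability at least $1-n^{-10}$,
\begin{equation}\label{EqChernoff}
\op{\textstyle\sum_iA_i}\le c\big(\op{\textstyle\sum_i\Exs A_i}+bL\big).
\end{equation}
\item \emph{Permanents}~\cite{JSV}. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme. Hence, for a law $\nu(\pi)\propto\prod_aw_{a\pi(a)}$ on permutations, we can estimate the marginals to any inverse polynomial relative error, and sample to any inverse polynomial total variation error, in polynomial time.
\end{itemize}

\subsection{A general reduction}

The source of our reduction is the following problem, which we call $\mathsf{Clique}(m_1,\dots,m_h)$. We observe signs $X^{tt'}_{ij}$ for $t<t'$, $i\in[m_t]$ and $j\in[m_{t'}]$. Under the null, they are independent and fair. Under the alternative indexed by $x\in\prod_t[m_t]$, the entries $X^{tt'}_{x_tx_{t'}}$ are reset to $+1$.

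Partition $[n]$ into \emph{cells} $V_t$ of sizes $m_t$, of which the first $h$ are not singletons and the others are. A pair $(a,b)$ is a \emph{cross pair} if $a$ and $b$ lie in different cells. For a matrix $A$, let $A^\times$ be its restriction to cross pairs, and let $A_{tt'}$ be its submatrix on $V_t\times V_{t'}$. Let $J$ be the orthogonal projection that averages a vector over each cell. For a skew-symmetric $D\in[-1,1]^{n\times n}$ and a vector $y$, define
\[
F=(I-J)D,\quad C=(I-J)D(I-J),\quad S=D-JDJ,\quad \|y\|_*^2=\sum_t\frac{\|y_{V_t}\|_1^2}{m_t}.
\]
Note that $\|y\|_*\le\|y\|_2$. Writing $F_u$ for row $u$ of $F$, put $\beta=\max_t\sum_{u\in V_t}\|F_u\|_*^2$. Finally, let $\pi$ be uniform among the permutations preserving each cell, and let $\Pi_{au}=1\{\pi(a)=u\}$.

\begin{lemma}\label{LemTransfer}
Suppose that $0<\gamma\le L^{-5}$ and that, for all $t\ne t'$ and all $u$,
\begin{equation}\label{EqCells}
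\fro{C_{tt'}}\le1,\qquad\fro{D_{tt}}\le1,\qquad\|F_u\|_*\le1 .
\end{equation}
Suppose that a polynomial-time estimator $\widehat D$, given a tournament with mean $\gamma\Pi D\Pi^T$, satisfies with probability $p$ the bound
\begin{equation}\label{EqGood}
\gamma^{-2}\fro{\widehat D-\gamma\Pi D\Pi^T}^2<\fro{S^\times}^2-c_0L^{-1/2}\fro S^2-c_0L^6(1+\beta),
\end{equation}
where $c_0$ is a large universal constant. Then $\mathsf{Clique}(m_1,\dots,m_h)$ has a polynomial-time test with level $n^{-\omega(1)}$ and with power at least $p-o(1)$ at every $x$.
\end{lemma}

The idea is to attach to each vertex of part $t$ a candidate arrangement of the cell $V_t$, so that the clique selects a permutation. A linear map then turns the planted edges into the desired signal. This last step is the dense Bernoulli rotation of~\cite{BB}. It loses a factor equal to the operator norm of the map, which Bresler and Jiang~\cite{BJ} reduced by removing the overall mean.

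To make the loss logarithmic, we must also remove all row and column effects. We generate those ourselves, from an auxiliary permutation, and draw the candidates from the resulting posterior. Conditioning moves the means and so creates new row and column effects, but these are smaller, and we iterate. The iteration is reminiscent of message passing~\cite{DM} and stochastic localization~\cite{EM}.

We need two auxiliary lemmas, which are proved after Lemma~\ref{LemTransfer}.

\begin{lemma}\label{LemPerm}
Let $\ell$ be an $m\times m$ array with $\|\ell\|_\infty\le1/6$. Let $\pi$ have law $\nu_\ell(\pi)\propto\exp\sum_a\ell_{a\pi(a)}$, and let $p^\ell_{au}=\nu_\ell\{\pi(a)=u\}$. Then:
\begin{enumerate}
\item[(a)] $1/(2m)\le p^\ell_{au}\le2/m$;
\item[(b)] $|\log(p^\ell_{au}/p^{\ell'}_{au})|\le6\|\ell-\ell'\|_\infty$ whenever also $\|\ell'\|_\infty\le1/6$;
\item[(c)] $\operatorname{Var}\ip H\Pi\le12\fro H^2/m$ for every matrix $H$.
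\end{enumerate}
\end{lemma}

For a finite family of matrices of the same size, define $\fr(A_j)=\sup_{\fro H=1}\sum_j\ip H{A_j}^2$. This is the squared operator norm of the matrix whose columns are the vectorized $A_j$.

\begin{lemma}\label{LemFrame}
Let $\Xi_1,\dots,\Xi_m$ be independent $m\times m$ matrices satisfying
\begin{equation}\label{EqXi}
\op{\Xi_i}\le3,\qquad\Exs\ip H{\Xi_i}^2\le c\fro H^2/m\quad\text{for all }H.
\end{equation}
Let $\Xi'_1,\dots,\Xi'_{m'}$ be an independent family with the same properties for $m'$. Let $A$ be a fixed matrix of compatible size, and suppose that all dimensions are at most $n$. Then each of the bounds
\[
\fr(\Xi_iA)\le cL\fro A^2,\qquad\fr(\Xi_iA\,\Xi_j'^T)\le cL^2\fro A^2
\]
holds with probability at least $1-3n^{-10}$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{LemTransfer}}

Put $\eta=1/L$ and $\kappa=L^{-1/4}$. Let $T$ be the least integer with $\kappa^T\le1/n$, so that $T\le L$. The first two steps do not use the input $X$.

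\paragraph{Step 1: Generating row and column effects.}
Draw a uniform cell-preserving permutation $\pi^\circ$. Put $U^{-1}=0$ and $U^0=J$, where superscripts index rounds. In round $r=0,\dots,T$, set
\[
A^r=\eta F(U^r-U^{r-1})^T,
\]
and for each ordered cross pair $(a,b)$ draw an independent sign $Z^r_{ab}$ with mean $A^r_{\pi^\circ(a)b}$. The matrix $U^r$ will be computed from earlier signs and independent randomness only. Hence the posterior $\nu^{r+1}$ of $\pi^\circ$ after round $r$ is a product, over cells, of laws $\nu_\ell$ with
\[
\ell=\sum_{r'\le r}\ell^{r'},\qquad\ell^r_{au}=\sum_{b:\,(a,b)\text{ cross}}\log(1+A^r_{ub}Z^r_{ab}).
\]
For $r<T$, let $U^{r+1}$ estimate $\Exs_{\nu^{r+1}}\Pi$ to relative error $n^{-2}$, with rows normalized to sum to one. We enforce the bound
\begin{equation}\label{EqStep}
|U^r_{bv}-U^{r-1}_{bv}|\le\kappa^r/m_t\qquad(b,v\in V_t)
\end{equation}
by setting $U^r=U^{r-1}$ whenever the estimate violates it. The bound holds for $r=0$.

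By~\eqref{EqStep} and~\eqref{EqCells}, row $u$ of $A^r$ has Euclidean norm at most $\eta\kappa^r\|F_u\|_*\le\eta\kappa^r$. In particular, the signs are well defined. Apply Hoeffding's inequality conditionally on $\pi^\circ$ and the past, and use $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$. With probability $1-o(1)$, we obtain for all $r$ that
\[
\|\ell^r\|_\infty\le c\sqrt L\,\eta\kappa^r+2\eta^2\kappa^{2r}\le cL^{-1/2}\kappa^r .
\]
On this event the accumulated arrays are bounded by $1/6$. By Lemma~\ref{LemPerm}(a,b), round $r$ then changes each marginal in $V_t$ by at most $cL^{-1/2}\kappa^r/m_t=o(\kappa^{r+1}/m_t)$. Thus, with probability $1-o(1)$, no estimate is overridden, and $U:=U^T$ from the last round and $\nu:=\nu^{T+1}$ satisfy
\begin{equation}\label{EqCentered}
|\Exs_\nu\Pi_{au}-U_{au}|\le1/(nm_t)\qquad(a,u\in V_t).
\end{equation}
From now on, a superscript $T$ always denotes transposition. The matrix $U$ is block diagonal over cells, and its rows are probability vectors. By~\eqref{EqStep}, its entries on $V_t$ are at most $2/m_t$, and $\op{U-J}\le2\kappa$.

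\paragraph{Step 2: Drawing the candidates.}
For $a<b$ in the same cell, draw an independent sign $Z^{\rm in}_{ab}$ with mean $\eta D_{\pi^\circ(a)\pi^\circ(b)}$. Now discard $\pi^\circ$. The posterior on cell $t$ is proportional to $\nu_t\Lambda_t$, where $\nu_t$ is the corresponding factor of $\nu$ and
\[
\Lambda_t(\pi_t)=\prod_{a<b\text{ in }V_t}\big(1+\eta D_{\pi_t(a)\pi_t(b)}Z^{\rm in}_{ab}\big).
\]
Let $\widetilde\Lambda_t$ be $\Lambda_t$ clipped to $[1/2,2]$, and let $\widetilde\nu_t\propto\nu_t\widetilde\Lambda_t$. Then $\widetilde\nu_t\le4\nu_t$, and $\widetilde\nu_t$ can be sampled by rejection. Draw independent \emph{candidates} $\pi_{t,1},\dots,\pi_{t,m_t}$ from it.

Fix $\pi_t$. Since $\fro{D_{tt}}\le1$, Hoeffding's inequality shows that clipping has probability at most $e^{-cL^2}$, both when $Z^{\rm in}$ is drawn from $\pi_t$ and when it consists of fair signs. So the mean of $|\Lambda_t-\widetilde\Lambda_t|$ under fair signs is at most $2e^{-cL^2}$. Consequently, for every fixed $x$, the permutation
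\[
\pi=(\pi_{t,x_t})_t
\]
has, up to total variation $o(1)$, the same joint law with all the signs and matrices $U^r$ as $\pi^\circ$ does.

Put $\Xi_{t,i}=\Pi_{t,i}-U_{tt}$. Lemma~\ref{LemPerm}(c), the bound~\eqref{EqCentered} and $\widetilde\nu_t\le4\nu_t$ imply that these matrices satisfy~\eqref{EqXi}. Let $K^{tt'}$ be the matrix whose column $(i,j)$ is the vectorization of $\Xi_{t,i}C_{tt'}\Xi_{t',j}^T$. Let $E_t$ consist of the rows of $FU^T$ in $V_t$, so that $\fro{E_t}^2\le4\beta$. By Lemma~\ref{LemFrame}, with probability $1-o(1)$,
\begin{equation}\label{EqFrames}
\op{K^{tt'}}\le cL\quad(t<t'\le h),\qquad\fr(\Xi_{t,i}E_t)\le cL\beta\quad(t\le h).
\end{equation}
If these bounds fail, the test accepts.

\paragraph{Step 3: Generating the interaction.}
We first apply the Gaussian kernel and cloning of~\cite{MW,BBH1}. Let $\phi$ be the standard normal density. Replace each $+1$ in $X$ by an $N(\sqrt2\eta,1)$ variable, and each $-1$ by a draw from the density proportional to $(2\phi(y)-\phi(y-\sqrt2\eta))_+$. This sends a fair sign to within $e^{-cL^2}$ of $N(0,1)$ in total variation. Add and subtract an independent standard Gaussian array, and divide by $\sqrt2$. Up to total variation $n^{-\omega(1)}$, we obtain independent arrays $G,G'$ of independent unit-variance Gaussians. Their means are $\eta$ at the planted entries, if any, and zero elsewhere.

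For $t<t'\le h$, form the array on $V_t\times V_{t'}$ given by
\[
\widetilde W^{tt'}=\eta^{-1}K^{tt'}G^{tt'}+N\big(0,\;L^6I-\eta^{-2}K^{tt'}(K^{tt'})^T\big).
\]
The covariance is positive semidefinite by~\eqref{EqFrames}. Write $\Xi=\Pi-U$ for the selected permutation. Under the alternative, conditionally on Steps 1 and 2, the entries $\widetilde W_{ab}$ are independent $N((\Xi C\Xi^T)_{ab},L^6)$ variables. Their law depends on the candidates only through $\pi$. Since $\Xi J=0$, we have $\Xi C\Xi^T=\Xi D\Xi^T$, so these means are at most $4$ in absolute value.

Draw a sign $W_{ab}$ whose mean is $L^{-4}\widetilde W_{ab}$ clipped to $[-1,1]$. For cross pairs involving a singleton cell, where $\Xi$ vanishes, draw a fair sign. Clipping changes each expectation by at most $e^{-cL^2}$. Up to total variation $o(1)$, the $W_{ab}$ are therefore conditionally independent with means $L^{-4}(\Xi C\Xi^T)_{ab}$.

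\paragraph{Step 4: Assembling the tournament.}
Put $A_0=JDU^T+UDJ-UDU^T$. Skew-symmetry and $(\Pi-J)D=\Pi F$ give the identity
\begin{equation}\label{EqIdentity}
\Pi D\Pi^T=A_0+\Pi FU^T-(\Pi FU^T)^T+\Xi C\Xi^T .
\end{equation}
Number the items so that the cells are consecutive. For $a<b$, draw an independent sign $Y_{ab}$ with mean
\[
\overline Y_{ab}=\begin{cases}
\gamma\big[(A_0)_{ab}+\eta^{-1}\sum_r(Z^r_{ab}-Z^r_{ba})+L^4W_{ab}\big]&\text{for a cross pair,}\\
\gamma\eta^{-1}Z^{\rm in}_{ab}&\text{otherwise.}
\end{cases}
\]
These numbers lie in $[-1,1]$ because $\gamma\le L^{-5}$.

We claim that under the alternative, $(\pi,Y)$ has the law in the statement of the lemma, up to total variation $o(1)$. By Steps 2 and 3, we may suppose that $\pi=\pi^\circ$ and that $W$ has exactly the stated conditional law. Condition on $\pi$. The conditional means of the $Z^r$ telescope to $\eta\Pi FU^T$. By~\eqref{EqIdentity}, the difference
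\[
\overline Y_{ab}-\gamma(\Pi D\Pi^T)_{ab}
\]
is thus the final value of a martingale started at zero, with one step for each round, one for $Z^{\rm in}$ and one for $W$. At every step, the increments for distinct unordered pairs are conditionally independent. The product of these martingales over any nonempty set of pairs is therefore a martingale with mean zero. Expanding the product, for every set $\mathcal A$ of pairs we obtain
\[
\Exs\Big[\prod_{ab\in\mathcal A}Y_{ab}\,\Big|\,\pi\Big]
=\Exs\Big[\prod_{ab\in\mathcal A}\overline Y_{ab}\,\Big|\,\pi\Big]
=\prod_{ab\in\mathcal A}\gamma(\Pi D\Pi^T)_{ab}.
\]
These moments determine the law of a family of signs, which proves the claim.

\paragraph{Step 5: Testing.}
We may assume that $\widehat D$ is skew-symmetric. Put $H=(\widehat D(Y)/\gamma-JDJ)^\times$, and let $H_t$ consist of its rows in $V_t$. Define
\[
f_t(i)=\ip{H_t}{\Xi_{t,i}E_t},\qquad
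g^{tt'}_{ij}=\ip{H_{tt'}}{\Xi_{t,i}C_{tt'}\Xi_{t',j}^T},\qquad
\widetilde g^{\,tt'}_{ij}=f_t(i)f_{t'}(j).
\]
The test rejects if $|\ip g{G'}|>L\|g\|_2$ or $|\ip{\widetilde g}{G'}|>L\|\widetilde g\|_2$. The array $G'$ has not been used before, so the level is $n^{-\omega(1)}$. Under the alternative, the test rejects with conditional probability $1-o(1)$ unless
\begin{equation}\label{EqNoCorr}
\Big|\sum_{t<t'}g^{tt'}_{x_tx_{t'}}\Big|\le2L^2\|g\|_2
\quad\text{and}\quad
\Big|\sum_{t<t'}\widetilde g^{\,tt'}_{x_tx_{t'}}\Big|\le2L^2\|\widetilde g\|_2 .
\end{equation}
It remains to show that~\eqref{EqFrames} and~\eqref{EqNoCorr} are incompatible with~\eqref{EqGood}.

Expand $\Pi=\Xi+U$, and use $\Xi S=\Xi F$ and skew-symmetry. This gives
\[
\ip H{\Pi S\Pi^T}=2\sum_{t<t'}g^{tt'}_{x_tx_{t'}}+2\sum_tf_t(x_t)+\ip H{USU^T}.
\]
By~\eqref{EqFrames}, we have $\|g\|_2\le cL\fro H$, so the first term is at most $cL^3\fro H$. Next, $\|\widetilde g\|_2\le\|f\|_2^2\le cL\beta\fro H^2$, and hence
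\[
\Big(\sum_tf_t(x_t)\Big)^2\le(1+4L^2)\|f\|_2^2\le cL^3\beta\fro H^2 .
\]
Finally, $JSJ=0$ and $\op{U-J}\le2\kappa$ imply that $\fro{USU^T}\le c\kappa\fro S$. Thus $\ip H{\Pi S\Pi^T}\le\xi\fro H$ with $\xi=c(L^3\sqrt{1+\beta}+\kappa\fro S)$. Since $\Pi D\Pi^T-JDJ=\Pi S\Pi^T$, restricting the loss to cross pairs yields
\[
\gamma^{-2}\fro{\widehat D-\gamma\Pi D\Pi^T}^2\ge\fro H^2-2\xi\fro H+\fro{S^\times}^2\ge\fro{S^\times}^2-\xi^2 .
\]
This contradicts~\eqref{EqGood} when $c_0$ is large enough.

\subsubsection{Proof of Lemma~\ref{LemPerm}}

Exchanging two values $u,u'$ changes the weight of a permutation by a factor of at most $e^{4/6}<2$. Hence $p^\ell_{au}\le2p^\ell_{au'}$, which proves (a).

View a permutation as a perfect matching. Consider two weighted complete bipartite graphs, with log-weights bounded by $1/6$, that agree except that a vertex $w$ of the first is replaced by a vertex $w'$ of the second. We claim that their random matchings can be coupled so that, in expectation, at most two edges of the first are absent from the second.

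We argue by induction on the size, the case of one edge being clear. By (a), the partners of $w$ and $w'$ can be made equal with probability at least $1/2$. If they are equal, the remaining graphs coincide. If not, the remaining graphs again differ in a single vertex. The expected number of absent edges is thus at most $1+\frac12\cdot2=2$.

The claim shows that the laws conditioned on $\pi(a)=u$ and on $\pi(a)=u'$ can be coupled with at most three absent edges in expectation. Therefore the linear operator
\[
(\mathcal TH)_{au}=\Exs[\ip H\Pi\mid\pi(a)=u]-\Exs\ip H\Pi
\]
satisfies $\|\mathcal TH\|_\infty\le6\|H\|_\infty$. The derivative of $\log p^\ell_{au}$ in the direction $H$ is $(\mathcal TH)_{au}$, and integrating along a segment gives (b).

For (c), we use the standard argument for spectral independence~\cite{ALO}. We have
\[
\sum_{a,u}p^\ell_{au}H'_{au}(\mathcal TH)_{au}=\operatorname{Cov}(\ip{H'}\Pi,\ip H\Pi).
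\]
So $\mathcal T$ is self-adjoint for the weights $p^\ell$, and its eigenvalues are at most $6$. It follows that $\operatorname{Var}\ip H\Pi\le6\sum p^\ell_{au}H_{au}^2$, and (a) completes the proof.

\subsubsection{Proof of Lemma~\ref{LemFrame}}

For a fixed family $(A_j)$, consider the independent quadratic forms $H\mapsto\sum_j\ip H{\Xi_iA_j}^2$, $i\in[m]$. Each has norm at most $9\fr(A_j)$. Since $\ip H{\Xi_iA_j}=\ip{HA_j^T}{\Xi_i}$, their expected sum is at most $c\sum_j\fro{HA_j^T}^2$. The bound~\eqref{EqChernoff} gives
\begin{equation}\label{EqOneStep}
\fr(\Xi_iA_j)\le cL\fr(A_j)+c\op{\textstyle\sum_jA_j^TA_j}.
\end{equation}
Taking a family with one member proves the first bound.

For the second, condition on the $\Xi'_j$ and take $A_j=A\,\Xi_j'^T$. The first bound, transposed, gives $\fr(A_j)\le cL\fro A^2$. The matrices $A_j^TA_j$ are independent and have norm at most $9\fro A^2$. For a unit vector $y$, applying~\eqref{EqXi} to each row of $A$ gives $\sum_j\Exs\|A\,\Xi_j'^Ty\|_2^2\le c\fro A^2$. Hence $\op{\sum_jA_j^TA_j}\le cL\fro A^2$ by~\eqref{EqChernoff}, and~\eqref{EqOneStep} finishes the proof.

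\subsection{Proof of Theorem~\ref{ThmLower}}

Put $\delta=\min\{\epsilon,1\}/5$ and $R=2(M-M_\Part)$. We must choose cells to which Lemma~\ref{LemTransfer} applies, and show that the associated clique problem is hard.

\begin{lemma}\label{LemCells}
There is a partition into cells, refining $\Part$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{t\le h}1/m_t\le n^{-\delta}$. If all blocks have size $n^{1-o(1)}$, then also $h\le n^{-\delta}\min_tm_t$.
\item[(b)] The matrix $n^{-2\delta}D$ satisfies~\eqref{EqCells}, and its parameter $\beta$ is at most $n^{o(1)}(1+n^{-5\delta}\fro R^2)$.
\item[(c)] The matrix $S=D-JDJ$ satisfies $\fro S\le\fro R$ and $\fro{S^\times}^2\ge(1-o(1))\fro R^2-n^{8\delta+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{LemSource}
Let $h,m_1,\dots,m_h\le n$. Suppose either that $\PC_2$ holds and $h\le n^{-\delta}\min_tm_t$, or that $\PC_d$ holds for all $d$ and $\sum_t1/m_t\le n^{-\delta}$. Then every polynomial-time test of level $n^{-\omega(1)}$ for $\mathsf{Clique}(m_1,\dots,m_h)$ has power $o(1)$ at some $x$.
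\end{lemma}

Apply Lemma~\ref{LemTransfer} to $n^{-2\delta}D$ with attenuation $n^{2\delta}\gamma\le L^{-5}$. Before calling the given estimator, relabel the tournament by an independent uniform block-preserving permutation, and undo this relabeling afterwards. The estimator then sees exactly the model in the theorem. By Lemmas~\ref{LemCells}(a) and~\ref{LemSource}, the event~\eqref{EqGood} has probability $o(1)$. Outside this event, parts (b) and (c) of Lemma~\ref{LemCells} give
\[
4\fro{\widehat M-\sigma(M_\gamma)}^2\ge\gamma^2\big((1-o(1))\fro R^2-n^{8\delta+o(1)}\big).
\]
Since $8\delta<2\epsilon$, this is the bound~\eqref{EqLower}.

\subsubsection{Proof of Lemma~\ref{LemCells}}

In this proof, $\lesssim$ hides factors $n^{o(1)}$. Call a block $P$ \emph{large} if $|P|\ge n^{4\delta}$. Split every other block into singletons. Assign the items of each large block $P$ independently and uniformly to $h_P=\lceil n^{-\delta}\sqrt{|P|}\rceil\ge n^\delta$ cells. We show that this choice works with probability $1-o(1)$. We repeatedly use the scalar case of~\eqref{EqChernoff}: for fixed weights $0\le w_u\le b$ and a cell $V\subseteq P$,
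\begin{equation}\label{EqScalar}
\sum_{u\in V}w_u\lesssim h_P^{-1}\sum_{u\in P}w_u+b .
\end{equation}

\paragraph{Part (a).}
By a binomial tail bound, each cell of a large block $P$ has size within a factor two of $|P|/h_P$. So $P$ contributes at most $cn^{-2\delta}$ to $\sum_t1/m_t$. If all blocks have size $n^{1-o(1)}$, then $h\lesssim n^{1/2-\delta}$ and $m_t\ge n^{1/2+\delta-o(1)}$.

\paragraph{Part (b).}
Let $y=D_u-D_{u'}$, with $u,u'$ in the same block. For a cell $V$ of a large block $Q$, the bounds~\eqref{EqS1} and~\eqref{EqScalar} give $\|y_V\|_1\lesssim n^\delta$. So $Q$ contributes $\lesssim h_Q^2n^{2\delta}/|Q|\lesssim1$ to $\|y\|_*^2$. A small block contributes at most $2\theta\sqrt{|Q|}\lesssim n^{2\delta}$. Hence $\|y\|_*^2\lesssim n^{2\delta}$.

Let $J_0$ be the projection that averages over blocks, and let $F^0=(I-J_0)D=(I-J_0)R$. The rows of $F$ and $F^0$ are averages of vectors $y$ as above, so they satisfy the same bound. After rescaling, this proves the third condition in~\eqref{EqCells}. Moreover, $F_u$ is $F^0_u$ minus its average over the cell of $u$. For a cell $V$ of a large block, we get
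\[
\sum_{u\in V}\|F_u\|_*^2\le4\sum_{u\in V}\|F^0_u\|_*^2\le4\sum_{u\in V}\min\{n^{4\delta},\|F^0_u\|_2^2\}\lesssim n^{-\delta}\fro R^2+n^{4\delta}.
\]
The rows of $F$ vanish on singleton cells, so the bound on $\beta$ follows.

Define a skew-symmetric matrix $\Gamma$ by $\Gamma_{PQ}=D^\circ_{PQ}$ for $P\ne Q$ and $\Gamma_{PP}=D_{PP}$. By~\eqref{EqS1}, the rows of $D^\circ_{PQ}$ have $\ell_1$ norm at most $2\theta\sqrt{|Q|}$. The row and column means of $D_{PP}$ average to zero, so they are at most $\theta/\sqrt{|P|}$ in absolute value. Together with~\eqref{EqS2}, this gives
\[
|\Gamma_{uv}|\le4,\qquad\|\Gamma_{u,Q}\|_1\lesssim\sqrt{|Q|},\qquad\fro{\Gamma_{PQ}}^2\lesssim\sqrt{|P||Q|}.
\]
Let $V\subseteq P$ and $V'\subseteq Q$ be distinct cells of large blocks, and put $w_u=\|\Gamma_{u,V'}\|_2^2$ for $u\in P$. Applying~\eqref{EqScalar} to $V'$ gives
\[
\max_uw_u\lesssim n^\delta,\qquad
\sum_{u\in P}w_u\lesssim\sqrt{|P||Q|}/h_Q+\sqrt{|P|}\lesssim n^\delta\sqrt{|P|}.
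\]
Given $V'$, the items of $P$ enter $V$ independently, each with probability at most $2/h_P$. Applying~\eqref{EqScalar} again gives $\fro{\Gamma_{VV'}}^2\lesssim n^{2\delta}$.

To treat $\Gamma_{VV}$, split $V$ into $V_1,V_2$ by fair coins. Given $V$, the quantity $2\fro{\Gamma_{V_1V_2}}^2$ is at most $\fro{\Gamma_{VV}}^2$, and its mean is half of this. It is therefore at least $\fro{\Gamma_{VV}}^2/4$ with probability at least $1/3$. The previous argument applies to $V_1,V_2$, and hence $\fro{\Gamma_{VV}}^2\lesssim n^{2\delta}$ as well.

Now $D_{tt}=\Gamma_{tt}$. Also, $C_{tt'}$ is the doubly centered version of $\Gamma_{tt'}$, and it vanishes if either cell is a singleton. This proves the first two conditions in~\eqref{EqCells}.

\paragraph{Part (c).}
Since $S=R-JRJ$, we have $\fro S^2=\fro R^2-\fro{JRJ}^2$. By skew-symmetry, $S_{tt}=R_{tt}$, and $\Exs\sum_t\fro{R_{tt}}^2\le n^{-\delta}\fro R^2$.

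Let $J_1$ average over each large block and act as the identity on the small ones. Then $J-J_1$ is a projection. By exchangeability and a computation of its trace, its expectation has norm at most $\max_{P\text{ large}}h_P/|P|=o(1)$. Therefore $\Exs\fro{JRJ-J_1RJ_1}^2=o(\fro R^2)$.

The matrix $J_1RJ_1$ vanishes on products of large blocks. If $P$ is small and $Q$ is large, its squared norm on $P\times Q$ is at most $\theta^2|P|$, by~\eqref{EqS1}. If both are small, it is at most $4n^{8\delta}$. Markov's inequality completes the proof.

\subsubsection{Proof of Lemma~\ref{LemSource}}

In the first case, take $q=\min_tm_t$, so that $q\ge n^\delta$ and $h\le q^{1-\delta}$. Pad each part of a $\PC_2$ instance with new vertices carrying fair signs.

In the second case, put $q=\lceil n^{\delta/4}\rceil$, $h_0=\lfloor q^{1-\delta/4}\rfloor$, $r=\lfloor4/\delta\rfloor$ and $d=2r+1$. Start from a $\PC_d$ instance with $h_0$ parts of size $q$. Reserve $4^{2r}$ disjoint groups of $d$ parts each. Guess the planted vertices in the reserved parts; there are polynomially many possibilities.

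Let $r_t=\lfloor\log_qm_t\rfloor\in[1,r]$. At most $n^{-\delta}q^{j+1}$ indices have $r_t=j$. When $q^j\le n$, the number of $j$-sets of unreserved parts is at least a constant, depending on $\delta$, times $q^jn^{-\delta/4}$, which is larger. So we can assign distinct sets $I_t$ of $r_t$ unreserved parts to the indices $t$. Identify the $q^{r_t}$ ways of choosing one vertex from each part of $I_t$ with a subset of $[m_t]$.

At most $4^{2r}$ pairs $t<t'$ share the same union $I_t\cup I_{t'}$. Give such pairs different reserved groups. If $i$ and $j$ are choices that agree on $I_t\cap I_{t'}$, complete $i\cup j$ to a $d$-set using the guessed vertices from the first parts of that group. Let $X^{tt'}_{ij}$ be the sign of this set. Fill all other entries with fresh fair signs.

Each $d$-set that we use contains a guessed vertex, so it determines $(t,t',i,j)$. Under the null, every guess therefore produces the null of $\mathsf{Clique}$. Under the alternative, the correct guess produces an alternative of $\mathsf{Clique}$, with $x_t$ the planted choice on $I_t$. Run the test for every guess, and reject if any run rejects. The level remains $o(1)$, and the power is at least the minimum power of the original test. By $\PC_d$, this minimum is $o(1)$.

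\subsection{Proof of Theorem~\ref{ThmIC}}

For fixed sets $P,Q$ that are equal or disjoint, Hoeffding's inequality shows that each of the bounds
\begin{equation}\label{EqHoeff}
|N_u(Q)-\Exs N_u(Q)|\le\tau\sqrt{|Q|},\qquad
\Big|\sum_{u\in P,\,v\in Q}(Y_{uv}-D_{uv})\Big|\le\tau\sqrt{|P||Q|}
\end{equation}
fails with probability at most $2n^{-18}$.

In part (a), the blocks are independent of the tournament being used. By a union bound,~\eqref{EqHoeff} holds in every step with probability at least $1-n^{-10}$. If IC reaches Step 3, its partition $\Part$ is then $26B\tau$-stable, by Lemma~\ref{LemSST}. Orthogonality gives
\begin{equation}\label{EqICpart}
\fro{\MIC-M}^2\le\fro{M-M_\Part}^2+B^2\tau^2/4,
\end{equation}
which implies~\eqref{EqIC}.

For part (b), order the indifference sets by their rows, and call a union of consecutive sets an \emph{interval}. There are at most $n^2$ intervals, so we may assume that~\eqref{EqHoeff} holds for all of them. We show by induction that every block is an interval.

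Consider a split, and measure distances in units of $\tau\sqrt{|Q|}$. The counts lie within distance $1$ of at most $s$ expected values. The points within distance $3$ of these values have total length at most $6s$, whereas the middle third has length more than $8B$. The chosen point is therefore at distance more than $2$ from every count. Each count is thus on the same side of it as its expectation. Expected counts are monotone in the order, so both new blocks are intervals.

Hence there are never more than $s\le B$ blocks, and the argument of part (a) gives stability and~\eqref{EqICpart}.

\subsubsection{Proof of Lemma~\ref{LemSST}}

The rows are totally ordered, so the stated condition is the same as~\eqref{EqS1}. It remains to deduce~\eqref{EqS2}. Let $w_u$ be the range of row $u$ of $D_{PQ}$, and let $w'_v$ be the range of column $v$. The extremes of all columns are attained in the same two rows, so $\sum_{v\in Q}w'_v\le\theta\sqrt{|Q|}$. By skew-symmetry, $\sum_{u\in P}w_u\le\theta\sqrt{|P|}$.

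Write $\bar w$ and $\bar w'$ for the averages of these ranges. Entry $(u,v)$ of $D^\circ_{PQ}$ is bounded in absolute value by both $w_u+\bar w$ and $w'_v+\bar w'$. Multiplying the two bounds and summing gives~\eqref{EqS2}.

\subsection{Proof of Theorem~\ref{ThmProfile}}

\subsubsection{Upper bound}

By the previous proof, it suffices to bound $\fro{M-M_\Part}^2$ for a $\theta$-stable partition into unions of indifference sets, with $\theta=26B\tau$. The failure event contributes at most $n^{-8}$ to the risk.

Let $d_{ij}$ be the value of $D$ between sets $i$ and $j$. Fix blocks $P,Q$, and let $p,q$ be the least indices of the sets that they contain. Then $|P|\le sk_p$ and $|Q|\le sk_q$. The average is the best constant approximation, so it is enough to bound the terms
\[
e_{ij}=k_ik_j(d_{ij}-d_{pq})^2,
\]
for sets $i$ in $P$ and $j$ in $Q$. We have $e_{pq}=0$. If $i=j$, then $P=Q$ and $e_{ij}=0$. Stability gives
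\[
(d_{iq}-d_{pq})^2\le\theta^2|Q|/k_q^2\le s\theta^2/k_q,\qquad
(d_{ij}-d_{iq})^2\le\theta^2n/k_i^2 .
\]
If $j=q$ and $i\ne p$, then $i\ge2$ and $e_{ij}\le s\theta^2k_i\le s\theta^2(n-k_1)$. The case $i=p$, $j\ne q$ is symmetric.

In the remaining case, $i,j\ge2$ are distinct, and by symmetry we may take $i<j$. Since $k_j\le k_q$,
\[
e_{ij}\le\min\big\{4k_ik_j,\;2\theta^2(nk_j/k_i+sk_i)\big\}\le cs\theta^2\Psi(\mathbf k).
\]
There are $s^2$ terms in all. Summing them and using~\eqref{EqICpart} proves part (a).

\subsubsection{Lower bound}

The term $n-k_1$ comes from~\eqref{EqOracle}. For the other term, let $2\le i<j$ attain the maximum in $\Psi$, and put $\lambda=\min\{1,\sqrt n/k_i\}$. Let $D$ equal $\lambda$ from set $i$ to set $j$, equal $-\lambda$ in the reverse direction, and vanish elsewhere. The corresponding $M$ is SST, with set $i$ first and set $j$ last. All its attenuations and relabelings belong to $\mathbb C(s,\mathbf k)$.

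The row sums of $D$ differ by at most $\lambda(k_i+k_j)\le2\sqrt n$. By Lemma~\ref{LemSST}, the partition $\Part$ with a single block is $2$-stable. Moreover,
\[
\fro{M-M_\Part}^2=\tfrac12\lambda^2k_ik_j=\tfrac12k_j\min\{k_i,\;n/k_i\}.
\]
Theorem~\ref{ThmLower}, applied with $\epsilon/3$, now proves part (b). Its additive $o(1)$ term is absorbed by~\eqref{EqOracle}.

\section{Conclusions}\label{SecConc}

Planted clique hardness transfers to every matrix with a stable partition into few blocks. Under stochastic transitivity, stability is exactly the point at which win counts stop being informative. In this regime, therefore, iterated counting recovers as much as any efficient algorithm can, up to an arbitrarily small power of $n$ in signal strength.

Three questions remain. First, we assume the partite conjectures, and we do not know whether the ordinary planted clique conjecture used in~\cite{SBW} suffices. Second, our instance-wise bounds require $n^{o(1)}$ blocks, although the number of distinct rows is unrestricted. Third, we do not settle the conjecture of~\cite{SBW} that the global minimax rate is computationally unattainable: the right-hand side of~\eqref{EqLower} never exceeds $n$.

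\end{document}
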